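# Calibration and resolution in every window

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well a forecaster of binary observations can be calibrated on all time windows at once. Suppose the kernel calibration error over $N$ rounds is $O(\sqrt N)$, as it is for Vovk's K29\* algorithm. For the standard kernels, we show that the error can then be forced up to about $\sigma\sqrt{L\ln(N/L)}$ on some window of length $L$, where $\sigma$ is an explicit constant of the kernel. This holds even for randomized forecasters and observations fixed in advance. One deterministic algorithm attains the bound for all $L$ and $N$, to within $O(\sqrt L)$, while almost preserving Vovk's inequality. The true probabilities give $\sigma\sqrt{2L\ln(N/L)}$. So Lévy's modulus of continuity can be beaten by exactly the factor $\sqrt2$.

## 1 Introduction

A forecaster with a good record over $N$ rounds may have been badly calibrated over the last $L$ of them. Vovk [20] showed that, without assumptions on the observations, the calibration and resolution error in a reproducing kernel Hilbert space (RKHS) can be kept below a constant times $\sqrt N$ for all $N$. He noted that the true probabilities cannot do this, because they obey the law of the iterated logarithm. We ask how far this advantage over the truth extends to windows that do not start at the first round.

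Here is the answer for the Fermi–Sobolev kernel of [20], for which $\sigma^2=13/48$. Consider the forecasters whose expected error over $N$ rounds is at most $2\sigma\sqrt N$ on every sequence. Let $\mathcal E(L,N)$ be the least worst-case expected error on windows of length $L$ that such a forecaster can attain. For $\ln^{3/2}N\le L\le N$,

$$\sigma\sqrt L\left(\sqrt{\ln\frac NL}-9\right)\le\mathcal E(L,N)\le\sigma\sqrt L\left(\sqrt{\ln\frac NL}+11\right).\tag{1}$$

The algorithm giving the upper bound is deterministic and knows neither $L$ nor $N$. We also find the corresponding trade-off when a larger overall error is allowed, the sharp constant for smooth calibration, and, for every universal kernel, the asymptotically best Hölder constant of the error process.

The closest lower bound is due to Ji and Gu [9]. Improving on Qiao and Zheng [19], they proved that randomized forecasters have smooth calibration error $\Omega(\sqrt N)$ on the single window of all $N$ rounds. Upper bounds for windows are known for calibration and related objectives [7, 13, 15, 17]. For regret, bounds of order $\sqrt{L\ln N}$ on all windows are known [10] (see also [6]), and Kapralov and Panigrahy [12] obtained a related trade-off between regret and long-run loss, up to constant factors. The order of our upper bound is therefore to be expected. To our knowledge, the necessity of the logarithm for calibration, its exact coefficient, and the algorithm attaining it are new.

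Our algorithm uses defensive forecasting [11, 16, 21], in which Forecaster prevents an imaginary gambler, Skeptic, from getting rich. Mixing exponential bets over all windows with fixed weights leads to Lévy's constant. To halve the logarithm, we tax each open bet in proportion to its stake and use the revenue to open new bets. This resembles Fixed Share [8] and multi-scale weighting [2]. Our lower bound takes three ideas from [9]: two test functions whose ratio is $1/2-p$, a target probability that moves with the residual, and play against the average forecast. We combine them with a random-walk potential in the manner of Cover [3], which measures the cost of suppressing a rare deviation.

## 2 The taxed algorithms

We use the protocol of [20]. In round $n=1,2,\ldots$, Reality shows a datum $x_n\in\mathbf X$, Forecaster responds with $p_n\in[0,1]$, and Reality, having seen $p_n$, chooses $y_n\in\{0,1\}$.

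Let $\mathbf K$ be a kernel on $[0,1]\times\mathbf X$ with RKHS $\mathcal F$ and feature mapping $\Phi(p,x):=\mathbf K((p,x),\cdot)$. All our kernels are *forecast-continuous*, meaning that $\Phi$ is continuous in $p$. Put

$$M_{a,b}:=\sum_{n=a+1}^b(y_n-p_n)\Phi(p_n,x_n).$$

The *error* on the window $(a,b]$ is $\|M_{a,b}\|$. It equals the maximum of $\sum_{n=a+1}^b(y_n-p_n)f(p_n,x_n)$ over the unit ball of $\mathcal F$. Theorem 1 of [20] says that K29\* keeps

$$V_N:=\|M_{0,N}\|^2-\sum_{n=1}^Np_n(1-p_n)\|\Phi(p_n,x_n)\|^2$$

non-positive.

Let $\kappa(p)$ be the least constant such that

$$pe^{t(1-p)}+(1-p)e^{-tp}\le e^{\kappa(p)t^2/2}\qquad\text{for all }t\in\mathbb R.\tag{2}$$

Expansion at $t=0$ and Hoeffding's lemma give $p(1-p)\le\kappa(p)\le1/4$. We define

$$\sigma^2:=\sup_{p,x}\kappa(p)\|\Phi(p,x)\|^2$$

and assume $0<\sigma<\infty$. In particular, K29\* ensures $\|M_{0,N}\|\le\sigma\sqrt N$.

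We describe our algorithms for $k$ kernels at once, with errors $\|M^i_{a,b}\|$ and constants at most $\sigma$. First divide the kernels by $\sigma^2$, so that $\sigma=1$.

Skeptic holds *accounts*. An account has an opening time $s$, a kernel index $i$, and a stake $\lambda>0$. One unit invested in it is worth

$$w_n(s,i,\lambda):=\cosh\bigl(\lambda\|M^i_{s,n}\|\bigr)\,e^{-\lambda^2(n-s)/2}\prod_{j=s+1}^n\frac1{1+\mu_j\lambda}$$

at time $n\ge s$, where the $\mu_j>0$ are parameters. The product represents a tax: at time $n$ the account pays $\mu_n\lambda$ times the amount it keeps. Let $\tau_n$ be the total tax paid at time $n$ by the accounts opened earlier.

At time $s$ a deposit $d_s$ is spread over new accounts, with $i$ uniform and $\lambda=\mu_s\theta$. Here $\theta\ge1$ has the probability density $\pi(\theta):=\theta^{-1}(1+\ln\theta)^{-2}$. At time $n$ this deposit is worth $d_s\Gamma_{s,n}$, where

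$$\Gamma_{s,n}:=\frac1k\sum_{i=1}^k\int_1^\infty w_n(s,i,\mu_s\theta)\,\pi(\theta)\,d\theta.$$

There are two versions.

* **Anytime version**, with parameter $\gamma\in(0,1]$ and $k=1$. Set $\mu_n:=\gamma/\sqrt n$ and $d_n:=\tau_n+2\gamma$ for $n\ge1$. Skeptic's capital is $\mathcal K_n:=V_n+\sum_{s=1}^nd_s\Gamma_{s,n}$.
* **Stationary version**, with an integer parameter $T\ge1$. Set $\mu_n:=T^{-1/2}$ and $d_n:=1-\sum_{s=0}^{n-1}d_s\Gamma_{s,n}$ for $n\ge0$. Skeptic's capital is $\mathcal K_n:=\sum_{s=0}^nd_s\Gamma_{s,n}=1$.

**Forecasting rule.** Given $x_n$, let $F_n(p,y)$ be the capital that Skeptic would have after round $n$, before that round's tax and deposit, if $(p_n,y_n)=(p,y)$. Put $S_n(p):=F_n(p,1)-F_n(p,0)$. If $S_n$ has a zero, output it as $p_n$. Otherwise output $1$ if $S_n>0$ and $0$ if $S_n<0$.

The Gaussian factor in $w_n$ makes the integrals and the taxes finite. By dominated convergence it also makes $S_n$ continuous, so the rule is well defined. With the accounts removed, the anytime version is essentially K29\*. The next two theorems are proved in Appendix A.

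**Theorem 1.** *The anytime algorithm ensures, for all $1\le L\le N$,*

$$\|M_{0,N}\|^2\le\sum_{n=1}^Np_n(1-p_n)\|\Phi(p_n,x_n)\|^2+2\gamma\sigma^2N,\tag{3}$$

$$\|M_{N-L,N}\|\le\sigma\sqrt L\left(\sqrt{\ln\frac N{\gamma^2L}}+11\right).\tag{4}$$

**Theorem 2.** *The stationary algorithm ensures, for all $a\ge0$, $1\le L\le T$ and $i\le k$,*

$$\|M^i_{a,a+L}\|\le\sigma\sqrt L\left(\sqrt{\ln\frac{k^2T}L}+11\right).\tag{5}$$

Theorem 1 with $\gamma=1$ gives the upper bound in (1). For $k=1$ the right-hand side of (5) is at most $12\sigma\sqrt T$. Splitting into blocks, we see that the stationary algorithm also ensures

$$\|M_{0,N}\|\le24\,\sigma N/\sqrt T\qquad\text{for }N\ge T.\tag{6}$$

## 3 Regular kernels

Call $\mathbf K$ *regular* if there is an $x^*\in\mathbf X$ such that:

* $\|\Phi(1/2,x^*)\|=2\sigma$;
* the function $f(p):=\mathbf K((1/2,x^*),(p,x^*))/(2\sigma)$ is positive and Lipschitz;
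* some $g\in\mathcal F$ satisfies $g(p,x^*)=(1/2-p)f(p)$ for all $p$.

Then $f$ is the restriction of a unit vector of $\mathcal F$, and $f(1/2)=2\sigma$. If $\Lambda$ is a Lipschitz constant of $f$, set

$$A:=f(1/2)+\frac\Lambda2+\frac{\Lambda^2}{16\min f},\qquad Q:=\frac{8A\|g\|}\sigma,\qquad C:=\max(6,\,2\ln Q).\tag{7}$$

The Gaussian and Laplace kernels on $[0,1]$ are regular, with $\sigma=1/2$. For the former, $g$ is a multiple of a derivative of the kernel. For the latter, the RKHS contains all Lipschitz functions. Regularity is preserved under tensor product with any kernel on the data space whose diagonal attains a positive maximum.

The Fermi–Sobolev space has squared norm $(\int_0^1h)^2+\int_0^1(h')^2$ and kernel $\frac12\min^2(p,p')+\frac12\min^2(1-p,1-p')+\frac56$ (see [20]). At $p=1/2+d$ its diagonal is $13/12+d^2$. The Kearns–Saul inequality [14, 1] gives

$$\kappa(1/2+d)\le\frac{d}{2\operatorname{artanh}2d}\le\frac1{4(1+4d^2/3)}.$$

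Hence $\sigma^2=13/48$, attained at $p=1/2$. Here

$$f(p)=\sqrt{\tfrac{12}{13}}\left(\tfrac{23}{24}+\tfrac12\min{}^2(p,1-p)\right),$$

so the kernel is regular and $A\le1.3$. Since $\int g=0$ and $|g'|\le1.3$, we get $Q\le26$ and $C<6.6$.

## 4 Smooth calibration

Let $\mathrm{sm}_{a,b}$ be the supremum of $\sum_{n=a+1}^b(y_n-p_n)f(p_n)$ over all 1-Lipschitz $f:[0,1]\to[-1,1]$. This is the error studied in [9, 11, 19].

**Corollary 1.** *For each $\delta>0$ there is a $C_\delta$ such that, for each $T$, some deterministic algorithm ensures*

$$\mathrm{sm}_{a,a+L}\le\left(\tfrac12+\delta\right)\sqrt{L\ln(T/L)}+C_\delta\sqrt L\qquad(a\ge0,\ 1\le L\le T).$$

**Proof.** Let $\epsilon\in(0,1]$, and let $f_1,\ldots,f_{k-1}$ be test functions forming an $\epsilon$-net in the uniform norm. Take the kernels $f_i(p)f_i(p')$, together with the kernel of the Sobolev space with norm $\|h\|^2=(2/\epsilon)\int h^2+\epsilon\int(h')^2$. We have

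$$h(p)^2\le\int h^2+2\int|hh'|\le\|h\|^2,$$

so all $k$ kernels have diagonal at most $1$, and we may take $\sigma=1/2$.

Every test function can be written as $f_i+h$ with $|h|\le\epsilon$ and $|h'|\le2$, whence $\|h\|^2\le6\epsilon$. Thus $\mathrm{sm}_{a,b}\le(1+\sqrt{6\epsilon})\max_i\|M^i_{a,b}\|$. Apply Theorem 2 with $\epsilon$ small. ∎

We show in §6 that the constant $1/2$ cannot be reduced.

## 5 Informal discussion

### Why Vovk's inequality has to be relaxed

Some slack in (3) is necessary. Let $\mathbf X$ be the unit circle and $\Phi(p,x)=x$, and take any algorithm that always keeps $V_n\le0$. Let Reality choose $x_n$ a quarter-turn anticlockwise from $M_{0,n-1}$, with $x_1$ arbitrary, and let $y_n=1$.

If $V_{n-1}=0$, the algorithm needs $\max^2(p_n,1-p_n)\le p_n(1-p_n)$. This forces $p_n=1/2$ and $V_n=0$. Hence $\|M_{0,n}\|=\sqrt n/2$, and $x_{n+1}$ is $x_n$ turned through the angle $\arcsin n^{-1/2}$. For $L\le\sqrt N/2$ the last $L$ data all lie within angle $\pi/3$ of $x_N$, and so $\|M_{N-L,N}\|\ge L/4$. In particular, K29\* can have linear error on windows of length about $\sqrt N$.

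### Half of Lévy's logarithm

Take a regular kernel, $x_n=x^*$, a fair coin, and the true forecasts $p_n=1/2$. For $L=\lfloor N^\alpha\rfloor$ with $0<\alpha<1$, the random-walk form of Lévy's modulus [5, Theorem 3.1.1] gives

$$\max_{a\le N-L}\|M_{a,a+L}\|\sim\sigma\sqrt{2L\ln(N/L)}\quad\text{almost surely}.$$

Theorem 1 removes the factor $2$ under the root, on every sequence.

The following heuristic explains why. A deviation of $z$ standard deviations has probability roughly $e^{-z^2/2}$, so among $N/L$ windows the true forecasts reach $e^{z^2/2}\approx N/L$. Forecaster can suppress such deviations by leaning towards the recent observations. Reality can then make each window add about $\sqrt L\,e^{-z^2/2}$ to the statistic $\sum(y_n-p_n)(1/2-p_n)$. These contributions have the same sign, and their total may be as large as $\sqrt N$ but no larger. This gives $e^{z^2/2}\approx\sqrt{N/L}$.

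## 6 Optimality of the taxed algorithms

In Theorem 3 and its corollary, the data are held constant, the observations are fixed before play, and Forecaster may randomize. The law of $p_n$ then depends only on $y_1,\ldots,y_{n-1}$. Let $W_L$ be a sum of $L$ independent uniform signs, and write $u^+:=\max(u,0)$.

**Theorem 3.** *Let $f:[0,1]\to(0,\infty)$ be $\Lambda$-Lipschitz, let $g(p):=(1/2-p)f(p)$, and define $A$ by (7). Let $\eta>0$ satisfy $c:=f(1/2)/2-A\eta>0$. Let $B\in\mathbb R$ and $1\le L\le N$. For every randomized algorithm there are $y_1,\ldots,y_N$ such that*

$$\frac1\eta\,\mathbb E\sum_{n=1}^N(y_n-p_n)g(p_n)+\sum_I\Bigl(\mathbb E\sum_{n\in I}(y_n-p_n)f(p_n)-B\Bigr)^+\ge\Bigl\lfloor\frac NL\Bigr\rfloor\mathbb E(cW_L-B)^+,\tag{8}$$

*where $I$ ranges over the first $\lfloor N/L\rfloor$ consecutive blocks of $L$ rounds.*

**Proof.** Note that $\eta<1/2$. We first treat a single round. Let $P$ be the law of the forecast, let $D\in\mathbb R$, and let $U:\mathbb R\to\mathbb R$ be convex, non-decreasing and 1-Lipschitz. We claim that for some $y\in\{0,1\}$ the numbers

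$$\xi:=\int(y-p)f(p)\,dP,\qquad G:=\int(y-p)g(p)\,dP$$

satisfy

$$G/\eta+U(D+\xi)\ge\bar U:=\tfrac12\bigl(U(D+c)+U(D-c)\bigr).\tag{9}$$

Let $\alpha:=(U(D+c)-U(D-c))/(2c)\in[0,1]$. The function $u\mapsto U(D+u)-\bar U-\alpha u$ is convex and 1-Lipschitz, and it vanishes at $\pm c$. Therefore

$$U(D+\xi)\ge\bar U+\alpha\xi-(c-|\xi|)^+.\tag{10}$$

Put

$$q:=\tfrac12+\eta\alpha,\quad\bar f:=\int f\,dP,\quad\bar p:=\frac1{\bar f}\int pf\,dP,\quad\Delta:=\Bigl(\int(p-q)^2dP\Bigr)^{1/2}.$$

Choose $y=1$ if $\bar p\le q$ and $y=0$ otherwise, so that $q$ lies between $\bar p$ and $y$. Then

$$G+\eta\alpha\xi=\int(y-p)(q-p)f\,dP=\bar f\,(y-q)(q-\bar p)+\int(q-p)^2f\,dP\ge\Delta^2\min f.\tag{11}$$

We also have $|\xi|=\bar f\,|y-\bar p|\ge(1/2-\eta)\bar f$ and $\bar f\ge f(1/2)-\Lambda(\eta+\Delta)$. The definition of $c$ and the AM–GM inequality now give

$$c-|\xi|\le\frac{\Lambda\Delta}2-\frac{\eta\Lambda^2}{16\min f}\le\frac{\Delta^2\min f}\eta.$$

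Together with (10) and (11), this proves (9).

Now choose the observations one at a time. Within a block, let $D$ be the expected sum of $(y_n-p_n)f(p_n)$ over the block's earlier rounds. Use

$$U(u)=U_j(u):=\mathbb E(u+cW_j-B)^+,$$

where $j$ is the number of rounds left in the block after the current one. Then $\bar U=U_{j+1}(D)$, so (9) telescopes. The block contributes at least $U_L(0)$ to the left-hand side of (8). After the last complete block, use $U=0$, for which (9) says $G\ge0$. ∎

**Corollary 2.** *Let $\mathbf K$ be regular, let $x_n\equiv x^*$, and let $T>0$ be real. Suppose a randomized algorithm satisfies $\mathbb E\|M_{0,N}\|\le\sigma N/\sqrt T$ on every sequence. Then for each $1\le L\le\min(N,T)$ there are a sequence and an $a\in\{0,\ldots,N-L\}$ such that*

$$\mathbb E\|M_{a,a+L}\|\ge\sigma\sqrt L\left(t-C-\frac{t^3}L\right),\qquad t:=\sqrt{\ln\frac TL}.\tag{12}$$

*The same statement holds for smooth calibration error, with $\sigma=1/2$ and $C=6$.*

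**Proof.** We may assume that the right-hand side is positive. Then $t>C\ge6$, and $v:=t-2-t^3/L$ satisfies $4<v<t<\sqrt L$.

We use the bound $\binom Lj\ge(2L)^{-1/2}e^{LH(j/L)}$, where $H$ is the binary entropy in nats [4, Lemma 17.5.1]. For $|u|\le1$,

$$\ln2-H\Bigl(\frac{1+u}2\Bigr)=\sum_{j\ge1}\frac{u^{2j}}{2j(2j-1)}\le\frac{u^2}2+\frac{u^4}5.$$

The interval $[(v-2)\sqrt L,\,v\sqrt L]$ contains at least $\lfloor\sqrt L\rfloor\ge\sqrt{L/2}$ possible values of $W_L$. Consequently,

$$\mathbb E\bigl(W_L-(v-3)\sqrt L\bigr)^+\ge\frac{\sqrt L}2\exp\Bigl(-\frac{v^2}2-\frac{v^4}{5L}\Bigr)\ge\frac{\sqrt L}2\,e^{t-t^2/2}.$$

The last step uses $v^2\le tv=t^2-2t-t^4/L$ and $v^4\le t^4$.

Apply Theorem 3 with $\eta:=\sigma/(At)$, so that $c=\sigma(1-1/t)\ge\sigma/2$. Take

$$B:=c(v-3)\sqrt L\ge\sigma\sqrt L\,(t-6-t^3/L).$$

If (12) fails on every block, the sum over $I$ in (8) vanishes, and we obtain

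$$\frac{At\,\|g\|\,N}{\sqrt T}\ge\frac N{2L}\cdot\frac\sigma2\cdot\frac{\sqrt L}2\,e^{t-t^2/2}.$$

Since $\sqrt T=\sqrt L\,e^{t^2/2}$, this says $Qt\ge e^t$. That is impossible, because $Q<e^{t/2}$ and $t<e^{t/2}$.

For smooth calibration use the test functions $f=1$ and $g=1/2-p$. The same argument applies with $A=1$, with $1$ in place of $\|g\|$, and hence with $Q=16$. ∎

To get the lower bound in (1), take $T=N/4$ and use $C<6.6$, $t^3\le L$ and $t\ge\sqrt{\ln(N/L)}-1.2$. For $L>N/4$ that bound is negative and there is nothing to prove.

Comparing (12) with (5) and (6) shows that the stationary algorithm is also optimal. For a regular kernel and any $T\le N$, no algorithm with the guarantee (6) can improve on (5) by more than $O(\sqrt L)$ at any length $\ln^{3/2}T\le L\le T$.

Our last result needs no regularity, and it explains why $\sigma$ is defined through $\kappa(p)$ rather than $p(1-p)$. Define the minimax Hölder constant

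$$H_N:=\inf\,\sup\,\max_{0\le a<b\le N}\frac{\|M_{a,b}\|}{\sqrt{b-a}},$$

where the infimum is over deterministic algorithms and the supremum is over Reality's moves.

**Theorem 4.** *Suppose that, for each $x$, the functions $f(\cdot,x)$ with $f\in\mathcal F$ are dense in $C[0,1]$, as is the case for every universal kernel. Then $H_N/\sqrt{\ln N}\to\sigma$.*

**Proof.** Theorem 1 gives $H_N\le\sigma(\sqrt{\ln N}+11)$.

For the converse, fix $0<\rho_0<\rho<\sigma$. Choose $(p^*,x^*)$ with $\kappa(p^*)\|\Phi(p^*,x^*)\|^2>\rho^2$. Necessarily $0<p^*<1$. Reality will always play $x^*$, which we drop from the notation.

Let $f:=\Phi(p^*)/\|\Phi(p^*)\|$, so that $f(p^*)=\|\Phi(p^*)\|$. By the minimality of $\kappa(p^*)$ and by continuity, there are $\lambda\ne0$ and $\delta>0$ such that

$$pe^{\lambda(1-p)f(p)}+(1-p)e^{-\lambda pf(p)}\ge e^{\rho^2\lambda^2/2}\qquad\text{when }|p-p^*|\le\delta.\tag{13}$$

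By density, some $g\in\mathcal F$ satisfies $g(p)\ge1/(1-p^*)$ for $p\le p^*-\delta$ and $g(p)\le-1/p^*$ for $p\ge p^*+\delta$. Put $Z_n:=\sum_{j\le n}(y_j-p_j)g(p_j)$.

Suppose that, for a large $N$, an algorithm guarantees Hölder constant at most $h:=\rho_0\sqrt{\ln N}$. Split the rounds into blocks of length $L:=\lceil\ln^2N\rceil$. In the block $(a,a+L]$ define

$$U_n:=\exp\Bigl(\lambda\sum_{j=a+1}^n(y_j-p_j)f(p_j)-\frac{\rho^2\lambda^2(n-a)}2\Bigr).$$

Whatever Reality does,

$$\ln U_n\le|\lambda|h\sqrt{n-a}-\rho^2\lambda^2(n-a)/2.$$

Hence $U_n\le N^\beta$ with $\beta:=\rho_0^2/(2\rho^2)<1/2$. Moreover, $U_a=1$, and $U_{a+L}\le1/2$ when $N$ is large.

Reality can keep $Z_n+N^{-\beta}U_n$ from decreasing within the block. If $|p_n-p^*|\le\delta$, then by (13) the increment has non-negative mean for $y_n\sim\mathrm{Bernoulli}(p_n)$, so one of the two outcomes works. Otherwise she can increase $Z_n$ by at least $1$, while $N^{-\beta}U_n$ falls by at most $1$.

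Each complete block therefore adds at least $N^{-\beta}/2$ to $Z_n$. At the end of the last one,

$$\tfrac12\lfloor N/L\rfloor N^{-\beta}\le Z_n\le\|g\|\,h\sqrt N,$$

which is false for large $N$. ∎

For regular kernels the same limit holds for randomized algorithms and expected errors, by Corollary 2 with $T=N/\ln N$ and $L=\lceil\ln^2N\rceil$. For universal kernels that are not regular, we have determined only the maximum over window lengths, and only for deterministic algorithms.

## Appendix A. Proof of Theorems 1 and 2

Throughout, $\sigma=1$.

**Lemma 1.** *Both versions ensure $F_n(p_n,y_n)\le\mathcal K_{n-1}$ and $d_n\ge\tau_n\ge0$.*

**Proof.** We use the following form of an inequality of Pinelis [18]. If $\kappa(p)\|\phi\|^2\le1$, then

$$p\cosh(\lambda\|v+(1-p)\phi\|)+(1-p)\cosh(\lambda\|v-p\phi\|)\le e^{\lambda^2/2}\cosh(\lambda\|v\|).$$

To see this, fix $\|v\|$ and $\|\phi\|$. Since $u\mapsto\cosh(\lambda\sqrt u)$ is convex, the left-hand side is convex in $\langle v,\phi\rangle$. It is therefore largest when $v$ and $\phi$ are collinear. In that case, apply (2) to each of the two exponentials in $\cosh$.

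By induction, the earlier deposits are non-negative. The increment of $V_n$ has mean zero for $y\sim\mathrm{Bernoulli}(p)$. Hence, for all $p$,

$$pF_n(p,1)+(1-p)F_n(p,0)\le\mathcal K_{n-1}.$$

At $p=p_n$ the left-hand side equals $\max_yF_n(p_n,y)$, which gives the first claim. The second is immediate in the anytime version. In the stationary version, $d_n=\tau_n+1-F_n(p_n,y_n)\ge\tau_n$. ∎

In the anytime version, it follows that $\mathcal K_n\le\mathcal K_{n-1}+2\gamma$. Thus $V_n\le\mathcal K_n\le2\gamma n$. This proves (3) and gives $\|M_{0,n}\|^2\le3n$. If $L>N/2$, then (4) follows from the triangle inequality.

We treat the remaining cases of both theorems together, using this notation:

* In the anytime version, fix $N\ge2$. Let $J$ be the set of integers in $[N/2,N]$, and put $\mu:=\gamma/\sqrt N$ and $\ell_0:=N$.
* In the stationary version, let $J:=\{0,1,\ldots\}$, $\mu:=T^{-1/2}$ and $\ell_0:=T$.

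In both cases $\mu\sqrt{\ell_0}\le1$, and $\mu\le\mu_s\le\sqrt2\mu$ for $s\in J$. Write

$$m_{s,b}:=\max_i\|M^i_{s,b}\|,\qquad R_{s,b}:=\sum_{j=s}^bd_j\Gamma_{j,b}.$$

The next lemma shows the purpose of the tax. New accounts can gain essentially only what the rest of the capital loses, and the tax makes each deposit large in proportion to that possible loss.

**Lemma 2.** *Let $s\le b$ lie in $J$, and let $\max(1,b-s)\le\ell\le\ell_0$. Then*

$$R_{s,b}\le\frac{2d_s}\mu\bigl(m_{s,b}+2\sqrt\ell\bigr).\tag{14}$$

*Moreover, for every $j\in J$ we have $d_j>0$ and*

$$R_{s,b}\le2d_j/\mu^2.\tag{15}$$

**Proof.** Write $m:=m_{s,b}$. Since $\ln\cosh$ is 1-Lipschitz, an account with stake $\lambda$ opened before time $s$ satisfies

$$w_b/w_s\ge\exp\bigl(-\lambda m-\sqrt2\mu\lambda\ell-\lambda^2\ell/2\bigr).$$

For $u,u'\ge0$ we have $1-e^{-u-u'}\le u+\sqrt{u'}$. Taking $u'=\lambda^2\ell/2$ and using $\mu\sqrt\ell\le1$, we get $w_s-w_b\le\lambda w_s(m+3\sqrt\ell)$. So the total loss $\mathcal L$ of these accounts between times $s$ and $b$ satisfies

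$$\mathcal L\le\frac{\tau_s}\mu\bigl(m+3\sqrt\ell\bigr).$$

In the stationary version, $R_{s,b}=d_s+\mathcal L$. Now (14) follows from $\tau_s\le d_s$ and $1\le\sqrt\ell/\mu$. All stakes are at least $\mu$, so $d_j\ge\tau_j\ge\mu^2(1-d_j)$, whence $d_j\ge\mu^2/2$. Since $R_{s,b}\le1$, (15) follows.

In the anytime version, $\mathcal K_b\le\mathcal K_s+2\gamma\ell$ gives

$$R_{s,b}\le d_s+\mathcal L+(V_s-V_b+2\gamma\ell).$$

The term in parentheses is at most

$$2\|M_{0,s}\|m+3\ell\le4\sqrt N\,m+3\sqrt{N\ell}\le\frac{2\gamma}\mu\bigl(2m+3\sqrt\ell\bigr).$$

Since $\tau_s+2\gamma=d_s$, we again obtain (14). Finally, $R_{s,b}\le\mathcal K_b-V_b\le3N$, whereas $2d_j/\mu^2\ge4N$. ∎

For $0<\ell\le\ell_0$, set

$$r:=\frac1{\mu\sqrt\ell}\ge1,\qquad z=z(\ell):=\sqrt{2\ln(kr)}+9.$$

From $(z-9)^2\le z(z-9)$ we obtain

$$\ln(kr)+\frac{9z}2\le\frac{z^2}2,\qquad\text{and hence}\qquad1+\ln(zr)\le\frac{z^2}2.\tag{16}$$

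**Lemma 3.** *Let $a<b$ lie in $J$, with $b-a\le\ell\le\ell_0$. There is an integer $s\in[a,b]$ such that $s-a\le\ell/z^2$ and $m_{s,b}\le z\sqrt\ell$.*

**Proof.** Suppose not, and let $h:=\lfloor\ell/z^2\rfloor+1$. Since $m_{b,b}=0$, each of $s=a,\ldots,a+h-1$ is less than $b$ and has $z_s:=m_{s,b}/\sqrt\ell>z$.

Fix such an $s$. To bound $\Gamma_{s,b}$ from below, keep only an index $i$ attaining $m_{s,b}$, and only the stakes for which $u:=\lambda\sqrt\ell\in[z-1,z]$. With $r_s:=1/(\mu_s\sqrt\ell)\in[r/\sqrt2,r]$, these stakes correspond to $\theta\in[(z-1)r_s,zr_s]\subset[1,\infty)$. By (16), their probability is at least $r_s\pi(zr_s)\ge4/z^5$. For each of them, again by (16),

$$\begin{aligned}
\ln(2w_b)&\ge uz_s-\frac{u^2}2-\sqrt2\,u\\
&\ge(z_s-z)+\frac{z^2-1}2-\sqrt2\,z\\
&\ge(z_s-z)+\ln(kr)+3z.
\end{aligned}$$

We have $e^{z_s-z}\ge(z_s+2)/(z+2)$, and $e^{3z}\ge3z^9(z+2)$ for $z\ge9$. Therefore

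$$\Gamma_{s,b}\ge2rz^{-5}e^{3z}e^{z_s-z}\ge6rz^4(z_s+2)\ge1.$$

Inequality (14) reads $R_{s,b}\le2d_sr\ell(z_s+2)$, so

$$R_{s,b}-R_{s+1,b}=d_s\Gamma_{s,b}\ge\frac{3z^4}\ell R_{s,b}.\tag{17}$$

Since $R_{a,b}>0$ and $R_{a+1,b}\ge0$, this forces $\ell\ge3z^4$, and so $h\ge2$. Put $j:=\lfloor h/2\rfloor\ge\ell/(3z^2)$. Iterating (17) gives

$$R_{a+j,b}\le e^{-z^2}R_{a,b}.$$

On the other hand, $\Gamma_{s,b}\ge1$ and (15) give

$$R_{a+j,b}\ge\sum_{s=a+j}^{a+h-1}d_s\ge\frac h2\cdot\frac{\mu^2}2R_{a,b}\ge\frac{R_{a,b}}{4z^2r^2}.$$

These two bounds are incompatible, because $\ln(4z^2r^2)<z^2$ by (16). ∎

### Proof of the theorems

We show by induction on $\lfloor\ell\rfloor$ that

$$m_{a,b}\le(z(\ell)+2)\sqrt\ell$$

whenever $a\le b$ lie in $J$ and $b-a\le\ell\le\ell_0$, with $\ell>0$. This is trivial if $a=b$, and in particular if $\ell<1$.

Otherwise take $s$ from Lemma 3 and put $\ell':=\ell/z^2$. Then $\lfloor\ell'\rfloor<\lfloor\ell\rfloor$, and $z(\ell')+2\le z+\sqrt{2\ln z}+2\le2z$. Hence

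$$m_{a,b}\le m_{a,s}+m_{s,b}\le2z\sqrt{\ell'}+z\sqrt\ell=(z+2)\sqrt\ell.$$

Taking $\ell=L$, for which $2\ln(kr)=\ln\bigl(k^2/(\mu^2L)\bigr)$, gives (5) and the remaining case $L\le N/2$ of (4). ∎
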